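# A Short Proof of the Factor 1/2 for Greedy Scheduling of Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzoumas, Atanasov, Jadbabaie and Pappas analyzed a greedy algorithm that schedules nonlinear sensors to reduce the conditional entropy of a stochastic process. When the measurements are independent given the process, and all feasible costs are finite, the greedy cost is at most the average of the best and the worst cost. Earlier proofs first establish that the cost is supermodular, and then analyze greedy optimization of such functions. We give a proof that bypasses supermodularity: it expands a single joint entropy twice, once with the state first and once with the state last. We also recover the stated time complexity for a fixed number of sensors, and show that the dependence on that number, which the original statement omits, cannot be removed.

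## I. Introduction

A network that tracks a target, or a robot that maps a building, can seldom afford to run all of its sensors at once. Deciding which ones to run is difficult because:

- the state may follow an arbitrary stochastic process,
- the sensors may be nonlinear, so that the cost has no closed form,
- a measurement taken now changes the value of those taken later.

A natural response is to go through the measurement times in order and fill each time's budget greedily. The main theorem of Tzoumas et al. [1, Theorem 2] says that this achieves at least half of the best possible reduction in entropy. In this paper, we ask how little is needed to prove it.

Earlier arguments for guarantees of this kind fall into two groups. The first adjoins the optimal choices to the greedy ones, one at a time, and bounds each increment by diminishing returns. This method goes back to Fisher, Nemhauser and Wolsey [2], whose theorem is the one invoked in [1]. The work closest to ours is that of Williams, Fisher and Willsky [3], who carry it out directly for mutual information; see also [4] for multi-robot planning. The second group uses induction on the greedy steps, and tracks how much of the optimum survives each one [5], [6, Proposition 5]. To apply to sensing, both groups need a separate lemma, namely that conditionally independent measurements have diminishing returns [7, Corollary 4], [1, Proposition 4].

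**Main contributions:**

1) We prove the approximation guarantee of [1, Theorem 2] from two textbook rules for entropy. As in [1], the measurements are independent given the states, and the costs are finite. The process, sensors, noise laws, budgets and tie-breaking are otherwise arbitrary.

2) With $m$ sensors and budgets $s_k$, we show that the algorithm needs at most $m\sum_k s_k$ evaluations of the cost. For fixed $m$, this gives the time complexity stated in [1]. Read as a bound uniform in $m$, that statement is false.

**Technical contribution:** We compare the greedy and the optimal schedule in one step, inequality (4) below. It takes the place of both the diminishing returns lemma and the increment-by-increment comparison of the two schedules. The remaining ideas are borrowed. Charging optimal choices to greedy steps comes from [2], and identity (3) is in [7, Proposition 5]. Expanding one quantity in two orders is the device used in [8] to prove the Fano and data processing inequalities.

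**Notation:** We write $[m]$ for $\{1,\dots,m\}$, $\mathbb H$ for entropy, and $\mathbb I$ for mutual information. The two rules we use hold whenever the entropies in them are finite [8]:

- **(R1)** Chain rule: $\mathbb H(a,b\mid c)=\mathbb H(a\mid c)+\mathbb H(b\mid a,c)$.
- **(R2)** Dropping a condition: $\mathbb H(a\mid b,c)\le \mathbb H(a\mid c)$, with equality if $a$ and $b$ are independent given $c$.

## II. Problem Formulation

We recall the setting of [1], writing a schedule as a single set.

**System Model.** A stochastic process in $\mathbb R^n$, in continuous or discrete time, takes the values $x_1,\dots,x_K$ at $K$ given times. The batch state is $x\equiv(x_1,\dots,x_K)$.

**Measurement Model.** At time $k\in[K]$, sensor $i\in[m]$ offers the measurement
$$z_{i,k}=g_i(x_k)+v_{i,k},$$
where $v_{i,k}$ is noise. Inside $\mathbb H$ and $\mathbb I$, a pair $e=(i,k)$ stands for $z_e\equiv z_{i,k}$, and a set $\mathcal A$ of pairs stands for $z_{\mathcal A}\equiv(z_e)_{e\in\mathcal A}$.

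**Assumption 1.** *The measurements are mutually independent given $x$.*

This holds when the noises are mutually independent and independent of the process. It is the form in which the independence assumption of [1] is used there, in the proof of Proposition 4. We do not need the $g_i$ to be differentiable.

**Sensor Scheduling Model.** A schedule is a set $\mathcal A\subseteq[m]\times[K]$. It is *feasible* if, for each $k$, it contains at most $s_k$ pairs of time $k$. We take $1\le s_k\le m$; a time with no budget can be skipped and its measurements deleted from the model.

**Problem 1.** *Minimize the cost $\mathbb H(x\mid\mathcal A)$ over the feasible schedules $\mathcal A$.*

Let $OPT$ and $MAX$ be the least and the greatest feasible cost. The guarantee in [1] is a ratio of differences of costs, so it presupposes the following.

**Assumption 2.** *Every feasible schedule has finite cost.*

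The empty schedule is feasible, so (R2) gives $MAX=\mathbb H(x)$.

Like the proof in [1], ours also involves entropies of measurements. These may be read as ordinary differential entropies when those are finite. For other noises, such as those without a density, Appendix C gives a reference measure under which the proof applies unchanged.

## III. Main Results

The *gain* of a pair $e$ at a schedule $\mathcal P$ is
$$\rho_e(\mathcal P)\equiv\mathbb H(x\mid\mathcal P)-\mathbb H(x\mid\mathcal P\cup\{e\}).\tag{1}$$

> **Algorithm 1** (Algorithms 1 and 2 of [1], combined).
>
> Start with $\mathcal S=\emptyset$. For $k=1,\dots,K$, perform the following *step* $s_k$ times:
>
> 1. Take as *candidates* the pairs of time $k$ that are not in $\mathcal S$.
> 2. Add to $\mathcal S$ a candidate $e$ with the largest $\rho_e(\mathcal S)$, breaking ties in any way.
>
> Return $\mathcal S$.

Once a budget is full, the listing in [1] goes on to discard the remaining candidates one by one. We omit this, since it does not affect the output.

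**Theorem 1** (cf. [1, Theorem 2]). *Under Assumptions 1 and 2:*

1) *Approximation performance: Algorithm 1 returns a feasible schedule $\mathcal S$ with*
$$\mathbb H(x\mid\mathcal S)-OPT\le\tfrac12\,(MAX-OPT).\tag{2}$$

2) *Time complexity: If one evaluation of the cost takes time $T$, Algorithm 1 runs in time $O(m\sum_{k=1}^K s_kT)$. For fixed $m$, this is $O(\sum_{k=1}^K s_k^2T)$.*

*Proof.* See Appendix A. ∎

We next describe the idea of the proof, compare it with earlier ones, and examine the scope of the theorem.

*Two descriptions of the same data.* Suppose that the greedy measurements are known, and that we must describe both the state and the optimal measurements that the algorithm missed. If the state is described first, we pay the greedy cost, and only noise remains. If it is described last, we pay for the missed measurements, and then at most $OPT$ for the state. Beyond its noise, each missed measurement costs at most one greedy gain, since otherwise the algorithm would have taken it. The greedy cost therefore exceeds $OPT$ by at most the total greedy gain, which is (2).

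*Comparison with existing proofs.* The arguments recalled in Section I estimate gains at schedules that mix greedy and optimal choices. They need the diminishing returns lemma to relate those gains to the ones the algorithm computes. Our proof involves only gains that the algorithm computes, so it needs no such lemma and no inductive invariant. The underlying fact is the same in all of these proofs, since that lemma is itself derived from (R2). The saving comes from applying (R2) directly to one joint entropy.

*Scope of Theorem 1.* Our statement makes two things explicit that the wording in [1] does not: the role of $m$, and the conditioning on $x$ in Assumption 1. Neither can be left out.

**Proposition 1.**

1) *Consider a deterministic algorithm that learns about the process and sensors only by evaluating the cost, and that returns a feasible schedule satisfying (2) whenever Assumptions 1 and 2 hold. It makes at least $\log_2m$ evaluations on some instance with $n=K=s_1=1$.*

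2) *If the noises are mutually independent but may depend on $x$, Algorithm 1 can violate (2).*

*Proof.* See Appendix B. ∎

In particular, the count of at most $s_k^2$ evaluations at time $k$, given in [1], is incorrect in general. The conclusion drawn from it remains valid: the number of evaluations grows only linearly with $K$.

## IV. Conclusion

For conditionally independent measurements and finite costs, we derived the factor $1/2$ of greedy sensor scheduling from two expansions of one joint entropy. We also confirmed the time complexity in [1] for a fixed number of sensors, and supplied its missing dependence on that number. The proof is specific to entropy, and does not replace [2] for general submodular objectives.

## Appendix A: Proof of Theorem 1

*Proof of Part 1.* The output $\mathcal S$ has exactly $s_k$ pairs of time $k$, so it is feasible.

Let $\mathcal S^\star$ be an optimal schedule, and let $\mathcal D\equiv\mathcal S^\star\setminus\mathcal S$. The set $\mathcal D$ has at most $s_k$ pairs of time $k$, and each was a candidate at all $s_k$ steps of that time. We can therefore assign to each $e\in\mathcal D$ a step of its own at which it was a candidate. Let $\mathcal P_e\subseteq\mathcal S$ be the schedule held just before that step.

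By (R1) and Assumption 1, $\mathbb H(x,e\mid\mathcal P_e)$ equals both $\mathbb H(x\mid\mathcal P_e)+\mathbb H(e\mid x)$ and $\mathbb H(e\mid\mathcal P_e)+\mathbb H(x\mid\mathcal P_e,e)$. Hence
$$\rho_e(\mathcal P_e)=\mathbb H(e\mid\mathcal P_e)-\mathbb H(e\mid x).\tag{3}$$

Now expand $\mathbb H(x,\mathcal D\mid\mathcal S)$ by (R1), once with $x$ first and once with $x$ last:
$$\mathbb H(x\mid\mathcal S)+\sum_{e\in\mathcal D}\mathbb H(e\mid x)\;=\;\mathbb H(x,\mathcal D\mid\mathcal S)\;\le\;\sum_{e\in\mathcal D}\mathbb H(e\mid\mathcal P_e)+\mathbb H(x\mid\mathcal S^\star).\tag{4}$$
The equality uses Assumption 1. The inequality is (R2): in the second expansion, each $e$ is conditioned on a set containing $\mathcal S\supseteq\mathcal P_e$, and $x$ is conditioned on $\mathcal S\cup\mathcal D\supseteq\mathcal S^\star$.

It follows that
$$\mathbb H(x\mid\mathcal S)-OPT\;\le\;\sum_{e\in\mathcal D}\rho_e(\mathcal P_e)\;\le\;MAX-\mathbb H(x\mid\mathcal S).\tag{5}$$
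The first inequality combines (3) and (4). For the second, the greedy rule bounds $\rho_e(\mathcal P_e)$ by the gain realized at the step assigned to $e$. These steps are distinct, and the realized gains of all steps are nonnegative by (R2) and sum to $\mathbb H(x)-\mathbb H(x\mid\mathcal S)$. Rearranging (5) gives (2). ∎

*Proof of Part 2.* There are $\sum_k s_k$ steps. By (1), each one minimizes $\mathbb H(x\mid\mathcal S\cup\{e\})$ over at most $m$ candidates, which takes time $O(mT)$. The bound for fixed $m$ follows from $s_k\le s_k^2$. ∎

## Appendix B: Proof of Proposition 1

Both examples have $n=K=1$, so we omit the time index.

*Proof of Part 1.* Let $s_1=1$, and let $x,v_1,\dots,v_m$ be independent standard Gaussians. In instance $j\in[m]$, set $g_j(x)=x$ and $g_i=0$ for $i\ne j$. A schedule costs $\mathbb H(x)-\frac12\log2$ if it contains $j$, and $\mathbb H(x)$ otherwise. Thus (2) forces the output $\{j\}$.

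Every evaluation returns one of the same two values. An algorithm that makes at most $q$ evaluations therefore has at most $2^q$ different outputs on these $m$ instances, so $2^q\ge m$. ∎

*Proof of Part 2.* Let $m=4$ and $s_1=2$, and let $v_1,\dots,v_4,w$ be independent standard Gaussians. For $\varepsilon>0$, set
$$x=v_1+v_2+\varepsilon w,\qquad g_1=g_2=0,\qquad g_3(x)=g_4(x)=x.$$
The cost is a decreasing function of the conditional precision (inverse variance) of $x$. Each of the sensors 3 and 4 adds $1$ to this precision. Sensor 1 or 2, in the absence of the other, adds $(1+\varepsilon^2)^{-1}-(2+\varepsilon^2)^{-1}<1$. So Algorithm 1 returns $\{3,4\}$.

As $\varepsilon\to0$, the cost of $\{3,4\}$ and $MAX$ both stay bounded, while $OPT\le\mathbb H(x\mid\{1,2\})=\mathbb H(\varepsilon w)\to-\infty$. Hence (2) fails for small $\varepsilon$. ∎

## Appendix C: Measurements Without a Differential Entropy

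This appendix is needed only when the ordinary differential entropies in Appendix A are not all finite.

Keep Lebesgue measure as the reference measure for $x$, and use the law $\mu_e$ of $z_e$ as the reference measure for $z_e$. The conditional densities of $x$, and hence the costs, do not change. Rules (R1) and (R2) hold for any product reference measure, since they express the factorization of densities and the nonnegativity of conditional mutual information. It remains to check that all joint entropies are finite.

By Assumption 2, $\mathbb I(x;e)=\mathbb H(x)-\mathbb H(x\mid e)$ is finite. So $(x,z_e)$ has a density $\ell_e$ with respect to the product of its marginals, and $\mathbb E\log\ell_e=\mathbb I(x;e)$. Let $p$ be the density of $x$. By Assumption 1, $(x,z_{\mathcal A})$ has density $p\prod_{e\in\mathcal A}\ell_e$ with respect to the reference measure. Therefore
$$\mathbb H(x,\mathcal A)=\mathbb H(x)-\sum_{e\in\mathcal A}\mathbb I(x;e)$$
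is finite.

The sum on the right is the relative entropy of the law of $(x,z_{\mathcal A})$ with respect to $\mathrm{law}(x)\otimes\bigotimes_{e\in\mathcal A}\mu_e$. Marginalizing out $x$ turns this relative entropy into $-\mathbb H(\mathcal A)$, and cannot increase it. Thus $0\le-\mathbb H(\mathcal A)\le\sum_{e\in\mathcal A}\mathbb I(x;e)<\infty$. ∎
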